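\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ne}{{N_\mathrm{e}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\cc}{\boldsymbol{c}}

\title{Any Number of Local Epochs Suffices:\\ Sharp Convergence of Federated Splitting\\ with Warm-Started Local Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated algorithms based on operator splitting replace each local proximal update by a fixed number of warm-started gradient steps. The usual analyses treat this truncation as an error that has to be kept small. We prove that it need not be small. On every smooth convex composite problem that has a solution, the Peaceman-Rachford algorithm Fed-PLT and its ADMM counterpart converge for every number of local epochs, every penalty and all participation probabilities. The local step-size does not shrink with the number of epochs, and the result includes problems on which the exact splitting fails to converge. For strongly convex costs we determine the worst-case speed of convergence, up to an absolute constant, for every penalty and number of epochs. With condition number $\kappa$, $\Ne$ epochs and the standard penalty, the rate is $1-(2+o(1))\kappa^{-1/2}\tanh(\Ne/(2\sqrt\kappa))$, uniformly in $\Ne$. The proofs rest on an energy inequality for truncated gradient descent. The same idea shows that SCAFFOLD, with a deterministic number of epochs, attains the accelerated communication complexity of ProxSkip. It also shows that the method of multipliers converges with any fixed number of inner gradient steps.
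\end{abstract}

\begin{IEEEkeywords}
Federated learning, local training, operator splitting, warm start, partial participation
\end{IEEEkeywords}

%======================================================================
\section{Introduction}\label{sec:intro}

Local training is the main tool for saving communication in federated learning: each agent takes $\Ne$ gradient steps, or epochs, between two exchanges with the coordinator. When the agents hold different data, these steps pull their models apart, and the algorithm has to correct this client drift \cite{scaffold}. Operator splitting provides a natural correction \cite{fedsplit}. However, it asks every agent to solve a proximal problem exactly, which finitely many epochs cannot do.

Bastianello, Liu and Johansson \cite{fedplt} proposed a simple remedy, called Fed-PLT. It runs the Peaceman-Rachford splitting (PRS), truncates each proximal problem after $\Ne$ epochs, and starts these epochs from the agent's previous local model. They argue that this warm start removes client drift whatever the value of $\Ne$. Their proof, however, needs strong convexity and the stability of a $2\times2$ matrix, which forces the local error to be small in relation to the contraction of the exact PRS. They point out that the resulting rate appears loose, that it does not explain why a finite $\Ne$ performs best in their experiments, and that it does not tell whether accelerated local solvers help.

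The underlying question is older than federated learning. Splitting methods are routinely run with a few warm-started inner iterations \cite{goldstein}. \emph{Do they still converge, and how much speed is lost?} The difficulty is that, on an ill-conditioned problem, a few gradient steps may remove only a tiny fraction of the local error. The truncated method is then not a small perturbation of the exact one.

We answer both parts of the question for the federated splitting, with gradient descent as the inner solver. Our contributions are the following.
\begin{enumerate}
\item We prove that Fed-PLT converges for every $\Ne$, every penalty and all participation probabilities, without strong convexity (Theorem~\ref{th:convex}). The result covers all relaxations up to the PRS, ADMM included, and each agent may choose its own number of epochs. The exact PRS does not have this property, so truncation can create convergence.

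\item For strongly convex costs we give matching upper and lower bounds on the worst-case rate, for all penalties and all $\Ne$ (Theorem~\ref{th:rate}). At the standard penalty they agree in the leading constant (Corollary~\ref{cor:tanh}). This gives a formula for the best number of epochs.

\item We show that a suitably warm-started accelerated solver makes $\Ne$ epochs as effective as $\Ne^2$ gradient steps, for $\Ne\le\sqrt\kappa$ (Proposition~\ref{pr:acc}). We also bound the effect of stochastic gradients and of privacy noise for all $\Ne$ (Proposition~\ref{pr:noise}).

\item We apply the idea to two other algorithms. SCAFFOLD \cite{scaffold} with $\lceil\sqrt\kappa\rceil$ epochs needs $O(\sqrt\kappa\log(1/\varepsilon))$ rounds, so the random communication times of ProxSkip \cite{proxskip} are not needed for acceleration (Theorem~\ref{th:scaffold}). The method of multipliers converges with any fixed number of inner steps (Proposition~\ref{pr:alm}).
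\end{enumerate}

\subsection{Related works}

The classical theory of inexact splitting requires summable errors \cite{eb} or a relative error test \cite{ey}, and thus does not fix the inner work in advance. See \cite{lauga} for a recent study of inexact proximal operators. A single inner step gives the well-understood linearized methods \cite{heyuan}. The closest precedent for Theorem~\ref{th:convex} is due to Bredies and Sun \cite{bredies}, who allow any number of inner iterations when the inner problem is a \emph{linear} system. In that case the iterations amount to a fixed preconditioner, which is no longer true for non-quadratic costs. Fixed inner loops are also analyzed in \cite{liuxuyin}, under strong convexity and conditions on the parameters. The nested and sliding methods of \cite{chenloris,lan,zhangjaillet} pass an \emph{average} of the inner iterates to the outer loop. Fed-PLT passes the last one.

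In federated learning, the guarantees for drift-free local training are mainly of three kinds, compared in Table~\ref{tab:comparison}. The analyses of SCAFFOLD \cite{scaffold}, FedLin \cite{fedlin} and LED \cite{led} divide the local step-size by $\Ne$, and their round complexity remains linear in $\kappa$. ProxSkip \cite{proxskip} and TAMUNA \cite{tamuna} keep a full step-size and reach $\sqrt\kappa$ rounds, but their number of epochs is geometrically distributed. The methods of \cite{sadiev,5gcs} reach $\sqrt\kappa$ rounds with a deterministic number of epochs, by solving the local problems accurately enough. Thus the order $\sqrt\kappa$, which matches the lower bound of \cite{as}, is not new in itself. What is new here, to our knowledge, is convergence with none of these three restrictions, together with the sharp rate. For exact local updates the sharp rate is due to Giselsson and Boyd \cite{gb}.

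Our proofs borrow two ideas. The first is to telescope a three-point inequality along a monotone sequence of function values, as is standard for proximal methods and gradient flows \cite{guler,ags}. We apply it at a point which does \emph{not} minimize the local problem, and we keep the final distance term. The second is to regard the solver as a dissipative system \cite{willems,lessard}.

\begin{table*}[!t]
\centering
\caption{Guarantees for drift-free local training with gradient descent. Rounds are given up to the factor $\log(1/\varepsilon)$.}
\label{tab:comparison}
\begin{tabular}{llll}
\hline
Algorithm [Ref.] & local epochs & local step-size & rounds (full participation)\\
\hline
SCAFFOLD, FedLin, LED \cite{scaffold,fedlin,led} & any & $O(1/(L\Ne))$ & $O(\kappa)$\\
ProxSkip, TAMUNA \cite{proxskip,tamuna} & random, mean $\Ne$ & independent of $\Ne$ & $O(\Ne+\kappa/\Ne)$\\
Inexact primal-dual \cite{sadiev,5gcs} & large enough & independent of $\Ne$ & $O(\sqrt\kappa)$\\
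Fed-PLT \cite{fedplt} & subject to a stability test & independent of $\Ne$ & implicit\\
\hline
Fed-PLT [this work] & any & $1/(L+1/\rho)$ & $\Theta(\sqrt\kappa+\kappa/\Ne)$, with leading constant\\
SCAFFOLD [this work] & any & $1/L$ & $O(\Ne+\kappa/\Ne)$\\
\hline
\end{tabular}
\end{table*}

\paragraph*{Notation}
For $0\le\mu<L$, the class $\mathcal F_{\mu,L}$ contains the $\mu$-strongly convex, $L$-smooth functions on $\R^n$, and $\kappa=L/\mu$. Bold letters stack the variables of the agents. A bar marks the value of a variable at a fixed point, and a tilde marks the deviation from it, as in $\tilde x=x-\bar x$.

%======================================================================
\section{Preliminaries}\label{sec:prelim}

\subsection{Smooth convex functions}
Every $\phi\in\mathcal F_{0,M}$ satisfies, for all $w,w'$ \cite[Theorem~2.1.5]{nesterov},
\begin{multline}\label{eq:interp}
\phi(w')\ge\phi(w)+\ip{\nabla\phi(w)}{w'-w}\\
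+\tfrac1{2M}\norm{\nabla\phi(w')-\nabla\phi(w)}^2 .
\end{multline}
Moreover, $f\in\mathcal F_{\mu,L}$ if and only if $f-\frac\mu2\norm{\cdot}^2\in\mathcal F_{0,L-\mu}$.

\subsection{Peaceman-Rachford splitting}
If $g$ is convex, closed and proper, and $\rho>0$, the reflection $2\prox_{\rho g}-I$ is nonexpansive \cite{bc}. The PRS for $f+g$ composes the reflections of $f$ and $g$. Define
\[
\zeta_\mu=\frac{1-\rho\mu}{1+\rho\mu},\qquad \zeta_L=\frac{1-\rho L}{1+\rho L}.
\]
For $f\in\mathcal F_{\mu,L}$ with $\mu>0$, the worst-case rate of the PRS is $\max\{|\zeta_\mu|,|\zeta_L|\}$ \cite{gb}. It is smallest at the \emph{standard penalty} $\rho=1/\sqrt{\mu L}$, where it equals $1-2/(1+\sqrt\kappa)$.

%======================================================================
\section{Problem Formulation}\label{sec:problem}

\subsection{Problem}
A coordinator and $N$ agents wish to solve
\begin{equation}\label{eq:problem}
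\min_{x\in\R^n}\ \sum_{i=1}^N f_i(x)+h(x),
\end{equation}
where $f_i$ is known only to agent $i$.

\begin{assumption}\label{as:costs}
Each $f_i$ belongs to $\mathcal F_{\mu,L}$, with $0\le\mu<L$. The function $h$ is convex, closed and proper, and \eqref{eq:problem} has a solution.
\end{assumption}

No similarity between the local costs is assumed.

\subsection{Algorithm}
Agent $i$ stores $x_{i,k}$ and $z_{i,k}$, with arbitrary deterministic initial values. In round $k$ the coordinator broadcasts
\[
y_{k+1}=\prox_{\rho h/N}\Big(\tfrac1N\textstyle\sum_i z_{i,k}\Big).
\]
Each active agent sets $v_{i,k}=2y_{k+1}-z_{i,k}$ and $w=x_{i,k}$, and repeats $\Ne$ times the step
\begin{equation}\label{eq:local}
w\leftarrow w-\gamma\big(\nabla f_i(w)+(w-v_{i,k})/\rho\big).
\end{equation}
It then sets $x_{i,k+1}=w$ and transmits
\begin{equation}\label{eq:z}
z_{i,k+1}=z_{i,k}+\alpha\,(x_{i,k+1}-y_{k+1}).
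\end{equation}
Inactive agents keep their variables. The choice $\alpha=2$ is Fed-PLT \cite{fedplt}, and $\alpha=1$ is the Douglas-Rachford splitting, that is, consensus ADMM. We allow any $\alpha\in(0,2]$. We take
\begin{equation}\label{eq:step}
\gamma=1/(L+1/\rho).
\end{equation}
Any smaller step-size is covered by enlarging $L$.

\begin{assumption}\label{as:part}
Given the past, agent $i$ is active in round $k$ with a fixed probability $p_i>0$. We write $\pmin=\min_ip_i$.
\end{assumption}

Let $\mathcal T$ be the continuous map $(\x_k,\z_k)\mapsto(\x_{k+1},\z_{k+1})$ obtained when all agents are active. Step \eqref{eq:local} is a contraction with fixed point $\prox_{\rho f_i}(v_{i,k})$. It follows that the fixed points of $\mathcal T$ are exactly
\begin{equation}\label{eq:fixed}
\bar x_i=\bar x,\qquad \bar z_i=\bar x-\rho\nabla f_i(\bar x),
\end{equation}
where $\bar x$ solves \eqref{eq:problem}. At such a point, $\bar v_i=\bar x+\rho\nabla f_i(\bar x)$.

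The map $\z_k\mapsto\vv_k$ is the reflection of the function that equals $h(x_1)$ when $x_1=\dots=x_N$ and $+\infty$ otherwise \cite{fedplt}. Therefore
\begin{equation}\label{eq:nonexp}
\norm{\tilde\vv_k}\le\norm{\tilde\z_k}.
\end{equation}

%======================================================================
\section{The Energy of Local Training}\label{sec:energy}

An exact agent never amplifies its input, in the sense that $2\prox_{\rho f_i}(v)-v$ is at least as close to $\bar z_i$ as $v$ is to $\bar v_i$. A truncated agent can amplify it. In this section we show that any amplification is paid for by a decrease in the error of the warm start.

We begin with a normalized form of \eqref{eq:local}.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\phi\in\mathcal F_{0,1}$ with $\min\phi=\phi(0)=0$, and let $\theta\in(0,1)$. Given $v,w^0\in\R^n$, define
\begin{equation}\label{eq:normalized}
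u^j=w^j-\nabla\phi(w^j),\qquad w^{j+1}=\theta u^j+(1-\theta)v .
\end{equation}
For any $\Ne\ge1$, set $u=u^{\Ne-1}$ and $\xi=\theta^{\Ne-1}$. Then
\begin{multline}\label{eq:energy}
\xi\norm u^2-2(1-\xi)\ip{u}{v-u}\\
+\frac{\xi}{\Ne}\norm{w^0-u}^2\le\xi\norm{w^0}^2 .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

As $\Ne\to\infty$, inequality \eqref{eq:energy} becomes $\ip u{v-u}\ge0$, the usual property of a proximal operator. For finite $\Ne$ the defect is proportional to $\norm{w^0}^2-\norm u^2$. This difference need not be small, but the warm start makes it telescope across rounds.

To make this precise, we fix for the rest of the paper
\[
q=\frac1{1+\rho\mu},\quad \theta=\frac{L-\mu}{L+1/\rho},\quad \xi=\theta^{\Ne-1},\quad \chi=\theta^{\Ne}.
\]
For a target rate $r\in(0,1]$ with $r^2>\zeta_\mu\zeta_L$, let
\begin{align}
a&=\frac{\xi\,(r^2-\zeta_\mu\zeta_L)}{r^2(1-\xi)+(1-\theta)\xi}>0,\label{eq:a}\\
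c_\mu&=1-\zeta_\mu^2-(1-r^2)(1+a),\notag\\
c_L&=r^2-\zeta_L^2-a(1-\theta)^2.\notag
\end{align}

\begin{proposition}[One round]\label{pr:round}
Let Assumption~\ref{as:costs} hold, and fix a point \eqref{eq:fixed}. Suppose that an agent runs \eqref{eq:local} from $x$ with input $v$ and obtains $x^+$. Set $z^+=2x^+-v$. Then there are $u,s\in\R^n$ such that
\begin{equation}\label{eq:split}
\begin{gathered}
\tilde v=u+s,\qquad \tilde x^+=q\big(u+(1-\theta)s\big),\\
\tilde z^+=\zeta_\mu u+\zeta_Ls,
\end{gathered}
\end{equation}
and
\begin{equation}\label{eq:round}
\norm{\tilde z^+}^2+\frac a{q^2}\norm{\tilde x^+}^2+D
\le r^2\Big(\norm{\tilde v}^2+\frac a{q^2}\norm{\tilde x}^2\Big),
\end{equation}
where $D=c_\mu\norm u^2+c_L\norm s^2+\frac{r^2a}{\Ne}\norm{\tilde x/q-u}^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:round}.
\end{proof}

Accordingly, our Lyapunov function is
\begin{equation}\label{eq:V}
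V_k=\sum_{i=1}^N\frac1{p_i}\Big(\norm{\tilde z_{i,k}}^2+\frac{\alpha a}{2q^2}\norm{\tilde x_{i,k}}^2\Big).
\end{equation}

%======================================================================
\section{Convergence Analysis}\label{sec:convergence}

\subsection{Convergence for all parameters}

\begin{theorem}[Any number of epochs]\label{th:convex}
Let Assumptions~\ref{as:costs} and~\ref{as:part} hold, with $\mu=0$ allowed. For every $\rho>0$, $\alpha\in(0,2]$ and finite $\Ne\ge1$, the sequence $(\x_k,\z_k)$ converges almost surely to a point of the form \eqref{eq:fixed}. In particular, all local models converge to the same solution of \eqref{eq:problem}. This remains true if each agent has its own fixed number of epochs and its own fixed step-size in $(0,1/(L+1/\rho)]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
\end{proof}

\subsection{The worst-case rate}
Let now $\kappa\ge2$ be finite. For Fed-PLT ($\alpha=2$) with full participation, define
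\[
r_*=\sup\ \limsup_{k\to\infty}\norm{(\tilde\x_k,\tilde\z_k)}^{1/k}.
\]
The supremum is over $N$, $n$, the initial values and the costs allowed by Assumption~\ref{as:costs}. Thus $r_*$ depends only on $\mu,L,\rho$ and $\Ne$. Let
\[
\Delta_\mu=(1-|\zeta_\mu|)\frac{1-\chi}{1+\chi},\qquad \Delta_L=1-|\zeta_L|,
\]
and $\Delta=\min\{\Delta_\mu,\Delta_L\}$.

\begin{theorem}[Sharp rate]\label{th:rate}
Let $2\le\kappa<\infty$.
\begin{enumerate}
\item[(i)] For every $\rho>0$ and $\Ne\ge1$,
\[
\Delta/16\le1-r_*\le\Delta .
\]
\item[(ii)] As $\rho\mu\to0$ and $\rho L\to\infty$, uniformly in $\Ne$,
\[
1-r_*\ge(1-o(1))\min\Big\{\Delta_\mu,\Big(1-\frac1{2\Ne}\Big)\Delta_L\Big\}.
\]
\item[(iii)] Under Assumptions~\ref{as:costs} and~\ref{as:part}, and for any $\alpha\in(0,2]$, the function \eqref{eq:V} with $r^2=1-\Delta/8$ satisfies
\[
\E V_k\le(1-\alpha\,\pmin\Delta/16)^k\,V_0 .
\]
\end{enumerate}
\end{theorem}
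\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{corollary}[The value of $\Ne$ epochs]\label{cor:tanh}
At the standard penalty, $1/(1-r_*)=\Theta(\sqrt\kappa+\kappa/\Ne)$, and no other penalty gives a smaller order. More precisely, as $\kappa\to\infty$ and uniformly in $\Ne$,
\begin{equation}\label{eq:tanh}
1-r_*=\frac{2+o(1)}{\sqrt\kappa}\,\tanh\frac{\Ne}{2\sqrt\kappa}.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:tanh}.
\end{proof}

For example, for large $\kappa$, $3\sqrt\kappa$ epochs retain $90\%$ of the speed of the exact PRS. They may leave about $5\%$ of the local error, which is far larger than the contraction margin $2/\sqrt\kappa$ of the PRS.

\subsection{Accelerated local training}
Accelerated methods maintain two sequences, an average and a leading point. The energy argument suggests transmitting the first and using the second as the warm start, as in gradient sliding \cite{lan}. We apply this to the method of \cite{at}.

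Let $b_j=j/(4L)$ and $B_j=b_1+\dots+b_j$, with $B_0=0$. In place of $x_{i,k}$, agent $i$ stores a point $u_{i,k}$. It sets $w^0=u^0=u_{i,k}$ and, for $j=1,\dots,\Ne$, computes
\begin{equation}\label{eq:acc}
\begin{aligned}
\hat w^j&=(B_{j-1}w^{j-1}+b_ju^{j-1})/B_j,\\
u^j&=u^{j-1}-b_j\big(\nabla f_i(\hat w^j)+\mu(u^j-\hat w^j)\\
&\hspace{2.6cm}+(u^j-v_{i,k})/\rho\big),\\
w^j&=(B_{j-1}w^{j-1}+b_ju^j)/B_j .
\end{aligned}
\end{equation}
The second equation is solved for $u^j$ by a scalar division. The agent uses $x_{i,k+1}=w^{\Ne}$ in \eqref{eq:z} and stores $u_{i,k+1}=u^{\Ne}$.

\begin{proposition}[Accelerated solver]\label{pr:acc}
Let Assumption~\ref{as:costs} hold with $\mu>0$, let $\alpha=2$, and let all agents be active and use \eqref{eq:acc}. For every $\rho$ and $\Ne$, the function $W_k=\norm{\tilde\z_k}^2+\frac{2\rho}{B_\Ne}\sum_i\norm{u_{i,k}-\bar x}^2$ satisfies $W_{k+1}\le W_k/(1+1/C)$, where
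\[
C=\frac1{2\rho\mu}+10\rho L+\frac{8\kappa}{\Ne^2}+4\Ne .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:acc}.
\end{proof}

At the standard penalty and for $\Ne\le\sqrt\kappa$, we have $C=O(\sqrt\kappa+\kappa/\Ne^2)$. By the lower bound in Corollary~\ref{cor:tanh}, this improves on gradient descent when $1\ll\Ne\ll\sqrt\kappa$. In particular, $\kappa^{1/4}$ epochs suffice for $\sqrt\kappa$ rounds, a count obtained for a different algorithm in \cite{sadiev}.

\subsection{Discussion}

\subsubsection{The best number of epochs}
As in \cite{fedplt}, let a gradient cost $t_\mathrm{G}$ and a communication cost $t_\mathrm{C}$. Write $\Ne=t\sqrt\kappa$. By \eqref{eq:tanh}, at the standard penalty the worst-case time per digit of accuracy is, to leading order, proportional to $(t\sqrt\kappa\,t_\mathrm{G}+t_\mathrm{C})/\tanh(t/2)$. This expression has a unique minimizer, given by
\[
\sinh t-t=\frac{t_\mathrm{C}}{t_\mathrm{G}\sqrt\kappa}.
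\]
The minimizer is finite and increases with $t_\mathrm{C}$, in agreement with the experiments of \cite{fedplt}. It grows first as a cube root and later as a logarithm.

\subsubsection{The hypotheses are needed}
Theorem~\ref{th:convex} asks for a number of epochs which is finite and constant in time, and for a bounded step-size. None of these conditions can be dropped.

\begin{proposition}[Counterexamples]\label{pr:counter}
Consider Fed-PLT with $N=2$, $n=1$, $h=0$, $f_1=f_2=\lambda x^2/2$ and full participation. For suitable initial values:
\begin{enumerate}
\item[(i)] with $\lambda=0$ and exact local updates, the local models oscillate forever;
\item[(ii)] with $\rho=1$, $\gamma=1/4$ and small $\lambda>0$, the iterates diverge if $\Ne$ alternates between $1$ and $5$;
\item[(iii)] with $\lambda=L$ and $\Ne=1$, the iterates diverge if $\gamma>2/(L+2/\rho)$.
\end{enumerate}
\end{proposition}
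\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

In (ii), both $\Ne=1$ and $\Ne=5$ converge when kept fixed. Hence Theorem~\ref{th:convex} cannot follow from a bound on the size of the local error alone: doing more local work in some rounds can destroy convergence.

\subsubsection{What remains open}
By (iii), the step-size \eqref{eq:step} is within a factor two of the largest one that is safe for all $\Ne$. We do not determine the exact threshold. In particular, we do not cover the step-size $2/(L+\mu+2/\rho)$ suggested in \cite{fedplt}, nor the constant-momentum solver used there.

%======================================================================
\section{Noisy Local Training}\label{sec:noise}

Suppose that each step \eqref{eq:local} is perturbed by a vector $t$. We assume that, given the past and the set of active agents, $\E t=0$ and $\E\norm t^2\le\sigma^2$. This covers stochastic gradients with bounded variance. It also covers the noise $\mathcal N(0,2\gamma\tau^2I_n)$ that \cite{fedplt} injects for privacy, for which $\sigma^2=2\gamma\tau^2n$.

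\begin{proposition}[Accuracy]\label{pr:noise}
In the setting of Theorem~\ref{th:rate}(iii), with noisy local steps,
\begin{multline*}
\E V_{k+1}\le(1-\alpha\,\pmin\Delta/16)\,\E V_k\\
+N(1+\rho L)(14+6\log\Ne)\,\sigma^2 .
\end{multline*}
For Fed-PLT with full participation and the standard penalty,
\[
\limsup_{k\to\infty}\frac1N\E\norm{\tilde\x_k}^2=O\big(\kappa\sigma^2(1+\log\Ne)\big).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

With the privacy noise, the squared error per agent is thus $O(\tau^2n(1+\log\Ne)/\mu)$. Up to the logarithm, this is the stationary variance of noisy gradient descent on the single cost $\mu\norm x^2/2$. The proposition concerns accuracy only, and we make no new claim on the privacy level.

%======================================================================
\section{Beyond Fed-PLT}\label{sec:other}

When the local problem has no isotropic proximal term, we use the following unweighted relative of Lemma~\ref{lem:energy}. It is the textbook estimate for gradient descent, stated for an arbitrary reference point and with the usually discarded terms retained.

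\begin{lemma}\label{lem:plain}
Let $\phi\in\mathcal F_{0,M}$, $0<\gamma\le1/M$, $\eta=\gamma\Ne$ and $w^{j+1}=w^j-\gamma\nabla\phi(w^j)$. For every $\bar x\in\R^n$,
\begin{multline}\label{eq:plain}
\norm{w^\Ne-\bar x}^2+2\eta\big(\phi(w^\Ne)-\phi(\bar x)\big)\\
+\frac\gamma M\sum_{j=0}^{\Ne-1}\norm{\nabla\phi(w^j)-\nabla\phi(\bar x)}^2\le\norm{w^0-\bar x}^2 .
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plain}.
\end{proof}

\subsection{Acceleration without random communication}
Let $h=0$. With full participation and unit server step-size, SCAFFOLD \cite[Option~II]{scaffold} takes the following form. The agents hold corrections $c_{i,k}$, with $\sum_ic_{i,0}=0$. Starting from the common model $y_k$, agent $i$ takes $\Ne$ gradient steps of size $\gamma$ on $f_i-\ip{c_{i,k}}{\cdot}$ and obtains $x_{i,k+1}$. Then, with $\eta=\gamma\Ne$,
\[
y_{k+1}=\frac1N\sum_ix_{i,k+1},\quad c_{i,k+1}=c_{i,k}+\frac{y_{k+1}-x_{i,k+1}}{\eta}.
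\]
This is also the federated form of ProxSkip \cite{proxskip}, with the random number of epochs replaced by its mean.

\begin{theorem}[SCAFFOLD accelerates]\label{th:scaffold}
Let $f_i\in\mathcal F_{\mu,L}$ with $\mu>0$, and let $0<\gamma\le1/L$. For every $\Ne\ge1$, the function
\[
U_k=N\norm{y_k-\bar x}^2+\eta^2\sum_i\norm{c_{i,k}-\nabla f_i(\bar x)}^2
\]
satisfies
\[
U_{k+1}\le\frac{U_k}{1+\min\{\eta\mu,\ 1/(\eta L)\}} .
\]
In particular, $\gamma=1/L$ and $\Ne=\lceil\sqrt\kappa\rceil$ give $U_k\le\varepsilon U_0$ after $O(\sqrt\kappa\log(1/\varepsilon))$ rounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:scaffold}.
\end{proof}

Both terms in the minimum are needed. Take $\gamma=1/L$. If every $f_i$ is $\mu\norm x^2/2$, one round multiplies $y_k$ by $(1-1/\kappa)^\Ne$. If every $f_i$ is $L\norm x^2/2$, it multiplies $c_{i,k}$ by $1-1/\Ne$. Thus too many epochs increase the number of rounds of SCAFFOLD, while the number of rounds of Fed-PLT levels off.

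\subsection{The method of multipliers}
Consider $\min f(x)$ subject to $Ax=b$, for an arbitrary matrix $A$. For $\beta>0$ let
\[
\mathcal L(x,\nu)=f(x)+\ip\nu{Ax-b}+\tfrac\beta2\norm{Ax-b}^2 .
\]

\begin{proposition}[Truncated method of multipliers]\label{pr:alm}
Let $f\in\mathcal F_{0,L}$, and suppose that the problem has a solution. Obtain $x_{k+1}$ from $x_k$ by $\Ne$ gradient steps on $\mathcal L(\cdot,\nu_k)$, of size $0<\gamma\le1/(L+\beta\norm A^2)$, and set $\nu_{k+1}=\nu_k+\beta(Ax_{k+1}-b)$. For every $\beta$ and $\Ne$, the sequence $(x_k,\nu_k)$ converges to a primal-dual solution.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:alm}.
\end{proof}

%======================================================================
\appendices

\section{Proofs of Section~\ref{sec:energy}}

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
Write $G(w)=w-\nabla\phi(w)$ and $\psi(w)=\phi(w)-\frac12\norm{\nabla\phi(w)}^2$. Then $G(0)=0$ and $\psi(0)=0$. Expanding the square shows that \eqref{eq:interp}, with $M=1$, is equivalent to
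\begin{equation}\label{eq:psi}
\psi(w')\ge\psi(w)+\ip{w-G(w)}{G(w')-G(w)} .
\end{equation}
Taking $w=0$ gives $\psi\ge0$. Taking $w'=0$ then gives $\ip{w-G(w)}{G(w)}\ge0$, and hence
\begin{equation}\label{eq:first}
\norm{u^0}^2+\norm{w^0-u^0}^2\le\norm{w^0}^2 .
\end{equation}

Define $\Phi(w)=2\psi(w)+(1-\theta)\norm{G(w)-v}^2$. For $j\ge1$,
\[
w^j-u^j=\theta(u^{j-1}-u^j)+(1-\theta)(v-u^j).
\]
Insert this in \eqref{eq:psi} with $w=w^j$, and expand both inner products by $2\ip ef=\norm e^2+\norm f^2-\norm{e-f}^2$. For every $w'$, with $u'=G(w')$, we obtain
\begin{multline}\label{eq:three}
\Phi(w^j)-\Phi(w')+\norm{u^j-u'}^2+\theta\norm{u^j-u^{j-1}}^2\\
\le\theta\norm{u^{j-1}-u'}^2 .
\end{multline}

The choice $w'=w^{j-1}$ shows that $\Phi(w^j)$ is nonincreasing in $j$. Since $\psi\ge0$, it follows that $\Phi(w^j)\ge(1-\theta)\norm{u-v}^2$ for all $j\le\Ne-1$. The choice $w'=0$ therefore gives, for $1\le j\le\Ne-1$,
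\begin{multline*}
\norm{u^j}^2+\theta\norm{u^j-u^{j-1}}^2\\
\le\theta\norm{u^{j-1}}^2+(1-\theta)\big(\norm v^2-\norm{u-v}^2\big).
\end{multline*}
Multiply by $\theta^{\Ne-1-j}$, sum over $j$, and add $\xi$ times \eqref{eq:first}. Every squared increment receives a weight of at least $\xi$, so
\begin{multline*}
\norm u^2+\xi\Big(\norm{w^0-u^0}^2+\sum_{j=1}^{\Ne-1}\norm{u^j-u^{j-1}}^2\Big)\\
\le\xi\norm{w^0}^2+(1-\xi)\big(\norm v^2-\norm{u-v}^2\big).
\end{multline*}
The bracket on the left is at least $\norm{w^0-u}^2/\Ne$ by the Cauchy-Schwarz inequality. Finally, $\norm v^2-\norm{u-v}^2=\norm u^2+2\ip u{v-u}$, which yields \eqref{eq:energy}. \qed

\subsection{Proof of Proposition~\ref{pr:round}}\label{app:round}
Define
\begin{equation}\label{eq:fhat}
\hat f(e)=f_i(\bar x+e)-f_i(\bar x)-\ip{\nabla f_i(\bar x)}e-\tfrac\mu2\norm e^2 .
\end{equation}
Then $\phi(w)=\hat f(qw)/(q^2(L-\mu))$ satisfies the hypotheses of Lemma~\ref{lem:energy}. Since $\bar v_i=\bar x+\rho\nabla f_i(\bar x)$, step \eqref{eq:local} maps the deviation $e$ from $\bar x$ to
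\[
\big(1-\gamma(\mu+1/\rho)\big)e-\gamma\nabla\hat f(e)+(\gamma/\rho)\tilde v .
\]
By \eqref{eq:step}, $1-\gamma(\mu+1/\rho)=\gamma(L-\mu)=\theta$ and
\begin{equation}\label{eq:qtheta}
\gamma/\rho=q(1-\theta)=1/(1+\rho L).
\end{equation}
Thus $w=e/q$ follows \eqref{eq:normalized}, with input $\tilde v$ and $w^0=\tilde x/q$.

Take $u$ from the lemma and set $s=\tilde v-u$. Then $\tilde x^+/q=\theta u+(1-\theta)\tilde v=u+(1-\theta)s$. Since $2q-1=\zeta_\mu$ and $2q(1-\theta)-1=\zeta_L$, all of \eqref{eq:split} follows.

Dividing \eqref{eq:energy} by $\xi$ gives
\[
\norm{\tilde x/q}^2\ge\norm u^2-\frac{2(1-\xi)}\xi\ip us+\frac1\Ne\norm{\tilde x/q-u}^2 .
\]
To prove \eqref{eq:round}, it remains to check that
\begin{multline*}
r^2\norm{u+s}^2+r^2a\Big(\norm u^2-\frac{2(1-\xi)}\xi\ip us\Big)\\
-\norm{\zeta_\mu u+\zeta_Ls}^2-a\norm{u+(1-\theta)s}^2
\end{multline*}
equals $c_\mu\norm u^2+c_L\norm s^2$. The coefficients of $\norm u^2$ and $\norm s^2$ are $c_\mu$ and $c_L$. The coefficient of $2\ip us$ is
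\[
r^2-\zeta_\mu\zeta_L-a\big(r^2(1-\xi)/\xi+1-\theta\big),
\]
which vanishes by \eqref{eq:a}. \qed

%----------------------------------------------------------------------
\section{Proofs of Section~\ref{sec:convergence}}

\subsection{Two auxiliary estimates}
\textit{1) Bounds on $a$}: The denominator in \eqref{eq:a} is at least $r^2(1-\xi+(1-\theta)\xi)=r^2(1-\chi)$. Hence
\begin{equation}\label{eq:B1}
r^2a\le\frac{\xi(1-\zeta_\mu\zeta_L)}{1-\chi},\qquad
1-\zeta_\mu\zeta_L=\frac{2q\rho(\mu+L)}{1+\rho L}.
\end{equation}
Using $1-\zeta_\mu\zeta_L\le2$ and $\xi\le\chi+1-\theta$, we get
\begin{equation}\label{eq:B2}
r^2(1+a)\le\frac{1-\chi+2\xi}{1-\chi}\le(3-2\theta)\frac{1+\chi}{1-\chi}.
\end{equation}
Next, $1-\chi=(1-\theta)\sum_{j<\Ne}\theta^j\ge\Ne(1-\theta)\xi$, and $1-\zeta_L^2=4\rho L/(1+\rho L)^2$. With \eqref{eq:qtheta} and \eqref{eq:B1}, this gives
\begin{equation}\label{eq:B3}
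r^2a(1-\theta)^2\le\frac{1+\mu/L}{2\Ne}\,(1-\zeta_L^2).
\end{equation}

\textit{2) Decrease of $V_k$}: In round $k$, define $x_i^+$, $z_i^+$ and $D_{i,k}$ as in Proposition~\ref{pr:round} for every agent, whether it is active or not. For an active agent, \eqref{eq:z} reads
\begin{equation}\label{eq:relax}
z_{i,k+1}=(1-\alpha/2)z_{i,k}+(\alpha/2)z_i^+ .
\end{equation}
Let $E_i$ be the bracket in \eqref{eq:V}, and let $E_i^+$ be its next value if agent $i$ is active. By convexity of $\norm\cdot^2$, \eqref{eq:round} and \eqref{eq:nonexp},
\[
\sum_iE_i^+\le\Big(1-\frac\alpha2(1-r^2)\Big)\sum_iE_i-\frac\alpha2\sum_iD_{i,k}.
\]
Given the past, the expectation of $V_{k+1}-V_k$ is $\sum_i(E_i^+-E_i)$. Also, $\sum_iE_i\ge\pmin V_k$. Therefore
\begin{equation}\label{eq:decrease}
\E_kV_{k+1}\le\Big(1-\frac{\alpha\pmin}2(1-r^2)\Big)V_k-\frac\alpha2\sum_iD_{i,k},
\end{equation}
where $\E_k$ is the conditional expectation. Nothing changes if the weight $a$ depends on the agent.

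\subsection{Proof of Theorem~\ref{th:convex}}\label{app:convex}
We may take $\mu=0$, so that $q=\zeta_\mu=1$. Choose $r=1$. If the agents use different parameters, define $L,\theta,\xi,a$ separately for each of them. We have $c_\mu=0$, and \eqref{eq:B3} gives $c_L\ge(1-\zeta_L^2)/2>0$. Thus $D_{i,k}\ge0$.

By \eqref{eq:decrease}, $V_k$ is a nonnegative supermartingale and $\sum_k\E D_{i,k}<\infty$. Almost surely, then, the iterates are bounded, $D_{i,k}\to0$, and every agent is active infinitely often. We argue on this event and drop the index $k$.

From $D_{i,k}\to0$ we get $s_i\to0$ and $\tilde x_i-u_i\to0$. By \eqref{eq:split}, $\tilde x_i^+-\tilde x_i\to0$ and $\tilde z_i^+-\tilde x_i^+\to0$. By \eqref{eq:relax}, each activation multiplies $\tilde z_i-\tilde x_i$ by $1-\alpha/2\in[0,1)$ and adds a vanishing term. Hence $\tilde z_i-\tilde x_i\to0$, and so $z_i^+-z_i\to0$. We conclude that $\mathcal T(\x_k,\z_k)-(\x_k,\z_k)\to0$. By continuity, every cluster point is a fixed point of $\mathcal T$.

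Finally, $\sqrt{V_k}$ is the distance to the chosen fixed point, in a norm which does not depend on that point. Almost surely, this distance converges for every point of a countable dense subset of the fixed points. By the triangle inequality, it then converges for every fixed point (cf.\ \cite{cp}). For a cluster point the limit must be zero, which proves convergence. \qed

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}
\textit{1) Upper bounds on the rate}: If $c_\mu,c_L\ge0$, then \eqref{eq:decrease} with $\alpha=2$ and $p_i=1$ gives $r_*\le r$.

Let $r^2=1-\Delta/8$. Then $r^2\ge7/8$ and $r^2>|\zeta_L|\ge\zeta_\mu\zeta_L$. By \eqref{eq:B2},
\[
(1-r^2)(1+a)\le\frac{3\Delta}7\,\frac{1+\chi}{1-\chi}\le1-|\zeta_\mu|\le1-\zeta_\mu^2,
\]
so $c_\mu\ge0$. By \eqref{eq:B3} and $\kappa\ge2$,
\[
1-r^2+a(1-\theta)^2\le\Big(\frac18+\frac67\Big)(1-\zeta_L^2),
\]
so $c_L\ge0$. Now \eqref{eq:decrease} proves (iii). It also proves the first inequality in (i), because $1-r\ge(1-r^2)/2$.

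For (ii), let $\Delta'$ be the minimum in the statement. Fix $\epsilon\in(0,1)$ and set $1-r^2=2(1-\epsilon)\Delta'$. In the given limit, $\theta$, $|\zeta_\mu|$, $|\zeta_L|$ and $r$ tend to $1$, $\mu/L$ tends to $0$, and eventually $\zeta_\mu\zeta_L<0$. All of this is uniform in $\Ne$. By \eqref{eq:B2} and \eqref{eq:B3},
\begin{align*}
\frac{(1-r^2)(1+a)}{1-\zeta_\mu^2}&\le1-\epsilon+o(1),\\
\frac{1-r^2+a(1-\theta)^2}{1-\zeta_L^2}&\le(1-\epsilon)\Big(1-\frac1{2\Ne}\Big)+\frac1{2\Ne}+o(1).
\end{align*}
Both right-hand sides are at most $1-\epsilon/2+o(1)$. So eventually $c_\mu,c_L\ge0$, and $1-r_*\ge(1-\epsilon)\Delta'$.

\textit{2) Lower bounds on the rate}: Take $h=0$ and identical agents with identical initial values, so that $v_{i,k}=z_{i,k}$.

If $f_i=L\norm x^2/2$, one epoch solves the local problem, and $z_{i,k+1}=\zeta_Lz_{i,k}$. Thus $1-r_*\le\Delta_L$.

If $f_i=\mu\norm x^2/2$, then $x^+=\chi x+(1-\chi)qz$ and $z^+=2x^+-z$. This linear map has trace $(1-\chi)\zeta_\mu$ and determinant $-\chi$. Its spectral radius is therefore the positive root $r_0$ of
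\[
P(t)=t^2-(1-\chi)|\zeta_\mu|\,t-\chi .
\]
The other root is $-\chi/r_0$, so
\[
(1-r_0)(1+\chi/r_0)=P(1)=(1-\chi)(1-|\zeta_\mu|).
\]
This shows that $r_0<1$, and then that $1-r_0\le\Delta_\mu$. Since $r_*\ge r_0$, the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor:tanh}}\label{app:tanh}
For every $\rho$ we have $\Delta\le1-\max\{|\zeta_\mu|,|\zeta_L|\}\le2/\sqrt\kappa$. Moreover,
\[
\Delta\le\Ne(1-\theta)(1-|\zeta_\mu|)=\frac{2\Ne\min\{1,\rho\mu\}}{1+\rho L}\le\frac{2\Ne}\kappa .
\]
At the standard penalty, $\theta=1-1/\sqrt\kappa$, $\Delta_L=1-|\zeta_\mu|=2/(1+\sqrt\kappa)$, and
\[
\Delta=\Delta_\mu=\Delta_L\tanh\Big(\frac\Ne2\log\frac1\theta\Big).
\]
The claims on the order now follow from Theorem~\ref{th:rate}(i).

Let $\kappa\to\infty$. If $\Ne\le\kappa^{1/4}$, then $\Delta_\mu=o(\Delta_L)$. Otherwise $1/\Ne=o(1)$. In both cases, parts (i) and (ii) give $1-r_*=(1-o(1))\Delta_\mu$. To conclude, note that $\sqrt\kappa\log(1/\theta)$ tends to $1$ from above, and that $\tanh t\le\tanh(ct)\le c\tanh t$ for $c\ge1$ and $t\ge0$. \qed

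\subsection{Proof of Proposition~\ref{pr:acc}}\label{app:acc}
Fix an agent. In this proof $u^j,w^j,\hat w^j$ denote deviations from $\bar x$. Let $\hat f$ be as in \eqref{eq:fhat}, and set $g^j=\nabla\hat f(\hat w^j)$, $\delta^j=u^j-u^{j-1}$, $B=B_\Ne$ and $w=w^\Ne=\sum_jb_ju^j/B$. The update is
\begin{equation}\label{eq:delta}
\delta^j=-b_j\big(g^j+\mu u^j+(u^j-\tilde v)/\rho\big).
\end{equation}
We have $w^j-\hat w^j=b_j\delta^j/B_j$ and $Lb_j^2\le B_j/2$. Smoothness and convexity give
\begin{multline*}
B_j\hat f(w^j)\le B_{j-1}\hat f(w^{j-1})+\tfrac14\norm{\delta^j}^2\\
+b_j\big(\hat f(\hat w^j)+\ip{g^j}{u^j-\hat w^j}\big).
\end{multline*}
By \eqref{eq:interp}, $\hat f(\hat w^j)-\ip{g^j}{\hat w^j}\le-\norm{g^j}^2/(2L)$. By \eqref{eq:delta},
\begin{multline*}
b_j\ip{g^j}{u^j}=\tfrac12\big(\norm{u^{j-1}}^2-\norm{u^j}^2-\norm{\delta^j}^2\big)\\
-b_j\mu\norm{u^j}^2+\tfrac{b_j}\rho\ip{\tilde v-u^j}{u^j}.
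\end{multline*}
Sum over $j$, use $\hat f\ge0$, and apply Jensen's inequality to the last term. With $d=(\tilde v-w)/\rho$, the result is
\begin{gather*}
\ip dw\ge\frac{\norm{u^\Ne}^2-\norm{u^0}^2}{2B}+R,\\
R=\frac1B\sum_j\Big(b_j\mu\norm{u^j}^2+\frac{b_j}{2L}\norm{g^j}^2+\frac14\norm{\delta^j}^2\Big).
\end{gather*}
Since $\tilde v=w+\rho d$ and $\tilde z^+=w-\rho d$, we have $\norm{\tilde z^+}^2=\norm{\tilde v}^2-4\rho\ip dw$. Thus $E^+=\norm{\tilde z^+}^2+\frac{2\rho}B\norm{u^\Ne}^2$ satisfies
\begin{equation}\label{eq:accdec}
E^++4\rho R\le\norm{\tilde v}^2+\frac{2\rho}B\norm{u^0}^2 .
\end{equation}

We now bound $E^+$ in terms of $R$. First, $\norm w^2\le R/\mu$. Second, summing \eqref{eq:delta} gives $d=\mu w+\sum_j(b_jg^j+\delta^j)/B$. By the Cauchy-Schwarz inequality and $B=\Ne(\Ne+1)/(8L)$,
\[
\norm d^2\le(\mu+2L+4\Ne/B)R\le19LR .
\]
Third, $\norm{u^\Ne-w}^2\le\Ne\sum_j\norm{\delta^j}^2\le4\Ne BR$. Together, these give
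\[
E^+\le\Big(\frac2\mu+38\rho^2L+\frac{4\rho}{B\mu}+16\rho\Ne\Big)R\le4\rho CR .
\]
Insert this in \eqref{eq:accdec}, sum over the agents, and use \eqref{eq:nonexp}. \qed

\subsection{Proof of Proposition~\ref{pr:counter}}\label{app:counter}
Give the two agents opposite initial values. They remain opposite, so $y_k=0$. One round multiplies $(x_1,z_1)^\top$ by
\[
M(c)=\begin{bmatrix}c&-\frac{1-c}{1+\rho\lambda}\\[2pt] 2c&1-\frac{2(1-c)}{1+\rho\lambda}\end{bmatrix},
\]
where $c=(1-\gamma(\lambda+1/\rho))^\Ne$, and $c=0$ for exact updates.

In (i), $(1,1)^\top$ is an eigenvector of $M(0)$ with eigenvalue $-1$. For the other two cases, recall that a real $2\times2$ matrix $M$ with $\det(I+M)<0$ has an eigenvalue below $-1$.

In (ii), at $\lambda=0$ we have
\[
\det\big(I+M(c)M(c')\big)=2+10cc'-4c-4c' .
\]
For $c=3/4$ and $c'=(3/4)^5$ this equals $\frac72c'-1<0$. By continuity it stays negative for small $\lambda>0$.

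In (iii), $\det(I+M(c))=4-2\gamma(L+2/\rho)<0$. \qed

%----------------------------------------------------------------------
\section{Proof of Proposition~\ref{pr:noise}}\label{app:noise}

Consider one round of one agent, and condition on its start. In the normalized recursion \eqref{eq:normalized}, $w^{j+1}$ receives an additional centered term $t^j$, with second moment at most $\varsigma^2=\sigma^2/q^2$. The right-hand side of \eqref{eq:three} then gains the term $2\ip{t^{j-1}}{u^j-u'}$. If $w'$ is determined before $t^{j-1}$ is drawn, the expectation of this term is
\[
2\,\E\ip{t^{j-1}}{G(w^j)-G(w^j-t^{j-1})}\le2\varsigma^2,
\]
because $G$ is nonexpansive.

The values $\Phi_j=\E\Phi(w^j)$ are no longer monotone, and we use suffix averaging instead \cite{sz}. Let $m=\Ne-1\ge1$, and let $S_l$ be the average of $\Phi_l,\dots,\Phi_m$. For $1\le l<m$, take $w'=w^l$ and sum over $j=l+1,\dots,m$. This gives $S_{l+1}\le\Phi_l+2\varsigma^2$, and hence $S_l\ge S_{l+1}-2\varsigma^2/(m-l+1)$. It follows that
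\[
S_l\ge\Phi_m-2\varsigma^2\log\Ne\qquad(1\le l\le m).
\]
The weights $\theta^{m-j}$ increase with $j$, so the corresponding weighted average of $\Phi_1,\dots,\Phi_m$ is a convex combination of the $S_l$. It therefore obeys the same lower bound.

Now take $w'=0$ and sum as in Appendix~\ref{app:energy}. We find that \eqref{eq:energy} holds in expectation, with
\[
2\varsigma^2(1+\log\Ne)\,\frac{1-\xi}{1-\theta}
\]
added to its right-hand side. For $\Ne=1$ this is just \eqref{eq:first}.

In the proof of \eqref{eq:round}, inequality \eqref{eq:energy} is multiplied by $r^2a/\xi$. By \eqref{eq:B1} and $\kappa\ge2$, this factor is at most $3q/(1-\chi)$. Using \eqref{eq:qtheta} and $1-\xi\le1-\chi$, the added term contributes at most $6(1+\rho L)(1+\log\Ne)\sigma^2$.

The noise of the last epoch is uncorrelated with $u$ and $s$, and it adds at most $(4+a/q^2)\sigma^2$ to the left-hand side of \eqref{eq:round}. By \eqref{eq:B1}, $r^2\ge7/8$ and $1-\chi\ge1-\theta$, we have $a/q^2\le4(1+\rho L)$. So \eqref{eq:round} holds in expectation up to $(1+\rho L)(14+6\log\Ne)\sigma^2$. The first claim follows as in \eqref{eq:decrease}.

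For the second claim, at the standard penalty $\Delta\ge(1-\chi)/(1+\sqrt\kappa)$ and $\rho L=\sqrt\kappa$. Thus
\[
\bar V:=\limsup_k\E V_k=O\Big(\frac{N\kappa\sigma^2(1+\log\Ne)}{1-\chi}\Big).
\]
We have $a\norm{\tilde\x_k}^2\le V_k$. Also $2\tilde\x_{k+1}=\tilde\z_{k+1}+\tilde\vv_k$, so $2\norm{\tilde\x_{k+1}}^2\le V_{k+1}+V_k$ by \eqref{eq:nonexp}. Therefore $\limsup_k\E\norm{\tilde\x_k}^2\le\bar V/\max\{1,a\}$. Finally, $\zeta_\mu\zeta_L\le0$ gives $a\ge r^2\chi/(1-\chi)$, and hence $\max\{1,a\}\ge7/(16(1-\chi))$. \qed

%----------------------------------------------------------------------
\section{Proofs of Section~\ref{sec:other}}

\subsection{Proof of Lemma~\ref{lem:plain}}\label{app:plain}
Since $\gamma\le1/M$, we have $\frac\gamma2\norm{\nabla\phi(w^j)}^2\le\phi(w^j)-\phi(w^{j+1})$. Expand $\norm{w^{j+1}-\bar x}^2$, and use this bound together with \eqref{eq:interp} for $w=w^j$, $w'=\bar x$. We get
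\begin{multline*}
\norm{w^{j+1}-\bar x}^2+2\gamma\big(\phi(w^{j+1})-\phi(\bar x)\big)\\
+\tfrac\gamma M\norm{\nabla\phi(w^j)-\nabla\phi(\bar x)}^2\le\norm{w^j-\bar x}^2 .
\end{multline*}
Sum over $j$ and use $\phi(w^{j+1})\ge\phi(w^\Ne)$. \qed

\subsection{Proof of Theorem~\ref{th:scaffold}}\label{app:scaffold}
Write $\tilde c_{i,k}=c_{i,k}-\nabla f_i(\bar x)$. These vectors sum to zero over $i$, for every $k$. Let $g_i$ be the average of $\nabla f_i(w^j)-\nabla f_i(\bar x)$ over the epochs $j=0,\dots,\Ne-1$ of agent $i$ in round $k$, and write $\tilde x_i=x_{i,k+1}-\bar x$.

For $\phi=f_i-\ip{c_{i,k}}\cdot$, strong convexity gives
\[
\phi(x_{i,k+1})-\phi(\bar x)\ge\tfrac\mu2\norm{\tilde x_i}^2-\ip{\tilde c_{i,k}}{\tilde x_i}.
\]
Lemma~\ref{lem:plain} and Jensen's inequality then yield
\begin{equation}\label{eq:scaf}
(1+\eta\mu)\norm{\tilde x_i}^2-2\eta\ip{\tilde c_{i,k}}{\tilde x_i}+\frac\eta L\norm{g_i}^2\le\norm{\tilde y_k}^2 .
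\end{equation}

The update reads $\tilde x_i-\eta\tilde c_{i,k}=\tilde y_{k+1}-\eta\tilde c_{i,k+1}$. Squaring and summing over $i$ gives
\begin{multline*}
\sum_i\big(\norm{\tilde x_i}^2-2\eta\ip{\tilde c_{i,k}}{\tilde x_i}\big)\\
=N\norm{\tilde y_{k+1}}^2+\eta^2\norm{\tilde\cc_{k+1}}^2-\eta^2\norm{\tilde\cc_k}^2 .
\end{multline*}
The local steps give $\tilde x_i-\eta\tilde c_{i,k}=\tilde y_k-\eta g_i$. Hence $\tilde c_{i,k+1}=g_i-\frac1N\sum_lg_l$, and $\norm{\tilde\cc_{k+1}}^2\le\sum_i\norm{g_i}^2$. Also, $N\norm{\tilde y_{k+1}}^2\le\sum_i\norm{\tilde x_i}^2$. Summing \eqref{eq:scaf} over $i$, we conclude that
\[
(1+\eta\mu)N\norm{\tilde y_{k+1}}^2+\Big(1+\frac1{\eta L}\Big)\eta^2\norm{\tilde\cc_{k+1}}^2\le U_k,
\]
which proves the claim. \qed

\subsection{Proof of Proposition~\ref{pr:alm}}\label{app:alm}
Since the constraints are affine, a primal-dual solution $(\bar x,\bar\nu)$ exists. Let $\phi=\mathcal L(\cdot,\nu_k)$, $\bar\phi=\mathcal L(\cdot,\bar\nu)$ and $e=Ax_{k+1}-b$. By convexity, $f(x_{k+1})-f(\bar x)\ge-\ip{\bar\nu}e$. Therefore
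\[
\phi(x_{k+1})-\phi(\bar x)\ge\ip{\tilde\nu_k}e+\tfrac\beta2\norm e^2=\frac{\norm{\tilde\nu_{k+1}}^2-\norm{\tilde\nu_k}^2}{2\beta}.
\]
Moreover, $\nabla\phi(w)-\nabla\phi(\bar x)=\nabla\bar\phi(w)$. By Lemma~\ref{lem:plain}, the quantity $\norm{\tilde x_k}^2+(\eta/\beta)\norm{\tilde\nu_k}^2$ is nonincreasing, and $\nabla\bar\phi$ tends to zero along all inner iterates.

In particular the iterates are bounded. Since $\ip{\nabla\bar\phi(x_k)}{\tilde x_k}\ge\beta\norm{Ax_k-b}^2$, we get $Ax_k\to b$. Summing the inner steps gives $x_{k+1}-x_k=-\eta A^\top\tilde\nu_k+o(1)$. Multiplying by $A$ shows that $AA^\top\tilde\nu_k\to0$, and hence $A^\top\tilde\nu_k\to0$.

Every cluster point $(x,\nu)$ thus satisfies $Ax=b$ and $\nabla f(x)+A^\top\nu=0$. Taking such a point as $(\bar x,\bar\nu)$, the nonincreasing quantity above tends to zero. \qed

%======================================================================
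\end{document}
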